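\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\normalsize\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\normalsize}{\thesubsection.}{0.5em}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\hsig}{\hat{\Sigma}}
\newcommand{\tran}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

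\title{\Large\textbf{Robust and normal covariance estimation are well-posed together
under every geodesically convex penalty}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when a penalized or structured M-estimator of multivariate scatter is well-posed, for every geodesically convex penalty or constraint, every sample size and dimension, and almost every sample. For a scale invariant penalty, and a monotonic loss whose sill exceeds the dimension, the robust problem is well-posed if and only if the penalized normal problem is. For a general penalty the dimension is replaced by one number, which does not depend on the loss. Tyler's M-estimator obeys the same rule with one identified exception. These results follow from a reversed arithmetic--geometric mean inequality. For a normal sample and any closed geodesically convex set of scatter matrices, the smallest geometric mean of the squared Mahalanobis distances is, with high probability, at least an absolute constant times their smallest arithmetic mean. We also bound the number of reweighting steps for Tyler's M-estimator independently of the penalty and the dimension, and prove generic linear convergence without smoothness assumptions.

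\vspace{1em}
\noindent\textbf{Keywords:} Geodesic convexity, M-estimation, Maximum likelihood threshold, Regularization, Reweighting algorithm, Tyler's M-estimator.
\end{abstract}

\section{Introduction and Motivation}

Let $x_1,\ldots,x_n\in\R^p$ be a centered sample. When $n$ is small relative to $p$, it is customary to estimate the covariance matrix under a penalty or a structural constraint. When the data have heavy tails, it is customary to replace the normal negative log-likelihood by the loss function of an M-estimator (Maronna, 1976; Tyler, 1987). The second step works against the first. A robust loss grows only logarithmically in the Mahalanobis distances, and so does less to keep the estimate away from the singular matrices. It is easy to see that the robust problem cannot be well-posed unless the normal problem is. The question is how many more observations, or how much more regularization, robustness requires.

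Without a penalty the answer is given by the subspace condition of Kent and Tyler (1991). Conditions of the same type are known for Kullback--Leibler and trace penalties (Sun et al., 2014; Ollila and Tyler, 2014), and separate analyses exist for group symmetric and Kronecker structures (Soloveychik et al., 2016; Soloveychik and Trushin, 2016). All of these problems are geodesically convex, or g-convex (Auderset et al., 2005; Wiesel, 2012). For a general g-convex objective, D\"umbgen and Tyler (2016) characterize coercivity by the positivity of the limiting slope along every geodesic ray, which has to be verified anew for each loss and each penalty. Yi and Tyler (2026) give sufficient conditions, which apply when the unpenalized problem is already well-posed or when the penalty is strong enough to work for essentially any sample. They also show that a well-posed robust problem can be solved through a sequence of reweighted normal problems. The intermediate case, in which the penalty and the data are both needed, is not covered. For the normal likelihood this case is delicate, but it has been worked out for several important models (Drton et al., 2021; Am\'endola et al., 2021; Derksen et al., 2022).

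We show that the computational reduction of Yi and Tyler has an exact theoretical counterpart. For every g-convex penalty or constraint, and almost every sample, robustness requires no additional observations and no additional regularization. The only new condition is a lower bound on the sill of the loss. The penalty need not be smooth, finite, algebraic or orthogonally invariant, whereas g-convexity cannot be dropped.

The argument treats the optimal value of the normal problem as a function of an $n\times n$ matrix of weights. This function is g-convex, and the robust problem involves only its restriction to the diagonal matrices, which form a flat subspace. Rotating the sample rotates this flat, and we prove that such a function cannot decrease by much along a random flat. Random changes of basis play a related role in tensor scaling (B\"urgisser et al., 2018), where they are analyzed through highest weight polynomials. No polynomials are available for a general penalty, and our proof uses only non-positive curvature. We also use slopes at infinity of convex functions on symmetric spaces, for which see Kleiner and Leeb (2006), Kapovich et al.\ (2009) and Hirai and Sakabe (2024). Restrictions of Busemann functions to flats are studied by Michels (2022).

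Section \ref{Sec:M} contains the basic inequality and the well-posedness theorems. Section \ref{Sec:Alg} applies them to the reweighting algorithm, and Section \ref{Sec:con} to sample size thresholds for structured models. Some remarks conclude the paper in Section \ref{Sec:end}. Appendix A collects the facts on g-convexity that we need, and Appendix B contains the proofs.

\section{Regularized M-estimators and their normal counterparts}\label{Sec:M}

\subsection{Setting}

Let $\mP^p$ be the set of positive definite symmetric matrices of order $p$. Write $X=(x_1,\ldots,x_n)\in\R^{p\times n}$ and $S_n=XX^{\tran}/n$, let $\ave$ denote the average over $i=1,\ldots,n$, and put
\[
s_i=s_i(\Sigma)=x_i^{\tran}\Sigma^{-1}x_i,\qquad \bar s=\ave s_i=\tr(\Sigma^{-1}S_n).
\]
``Almost every $X$'' refers to Lebesgue measure. Such statements hold with probability one whenever the sample has a joint density, whether or not the observations are independent or elliptical.

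By a \emph{penalty} we mean a lower semicontinuous g-convex function $\Pi:\mP^p\to(-\infty,\infty]$ which is not identically infinite. Any tuning parameter is absorbed into $\Pi$. A constraint $\Sigma\in\MM$, with $\MM$ closed and g-convex, is imposed by setting $\Pi=\infty$ outside $\MM$. A \emph{shape penalty} satisfies $\Pi(c\Sigma)=\Pi(\Sigma)$ for all $c>0$. With $f(\Sigma)=\log\det\Sigma+\Pi(\Sigma)$, the robust and normal objective functions are
\[
L_\rho(\Sigma)=\ave\rho(s_i)+f(\Sigma)
\qquad\text{and}\qquad
L(\Sigma;M)=\tr(\Sigma^{-1}M)+f(\Sigma).
\]
The \emph{normal problem} is the minimization of $L(\cdot\,;S_n)$. In a \emph{weighted normal problem}, $S_n$ is replaced by $S(w)=\ave(w_ix_ix_i^{\tran})$, with all $w_i>0$. A problem is \emph{well-posed} if its set of minimizers is non-empty and compact. We use the following form of Maronna's conditions on the loss.

\medskip
\noindent\emph{Condition M.} The function $\rho$ is continuously differentiable on $(0,\infty)$, the weight function $u=\rho'$ is positive and non-increasing, and $\psi(s)=su(s)$ is non-decreasing with $\psi(0+)=0$.
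\medskip

The \emph{sill} of $\rho$ is $K_\rho=\psi(\infty)\le\infty$. Condition M holds for Huber's loss and for the $t_\nu$ loss $\rho(s)=(\nu+p)\log(\nu+s)$, whose sill is $\nu+p$. Tyler's loss $\rho(s)=p\log s$ is a boundary case, and its objective function is denoted by $L_T$.

\subsection{A reversed arithmetic--geometric mean inequality}

For $\theta>0$ define
\[
A_\theta(X)=\inf_{\Sigma}\{\theta\log\bar s+f(\Sigma)\},
\qquad
G_\theta(X)=\inf_{\Sigma}\{\theta\ave\log s_i+f(\Sigma)\},
\]
where $\Sigma$ ranges over the set on which $\Pi$ is finite. Always $G_\theta\le A_\theta$, and for particular samples the difference is infinite. When $A_\theta(X)$ is finite, put
\[
\Delta_\theta(X)=\{A_\theta(X)-G_\theta(X)\}/\theta\in[0,\infty].
\]
If $Q$ is an orthogonal matrix of order $n$, then $XQ$ and $X$ have the same $S_n$, and hence the same $A_\theta$.

\begin{theorem}\label{Thm:main}
There are absolute constants $C,c>0$ with the following property. Let $n,p\ge1$, let $\Pi$ be any penalty, let $\theta>0$, and let $X$ be any sample with $A_\theta(X)>-\infty$. If $Q$ is uniformly distributed on the orthogonal group of order $n$, then
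\begin{equation}\label{eq:main}
\E\,\Delta_\theta(XQ)\le C
\quad\text{and}\quad
\Pr\{\Delta_\theta(XQ)>C+y\}\le\exp\Big\{-\frac{c\,ny}{\log(2n)}\Big\},\quad y\ge0.
\end{equation}
\end{theorem}

A random sample $X$ from $N_p(0,\Sigma_0)$ has the same distribution as $XQ$, so \eqref{eq:main} applies to $\Delta_\theta(X)$ itself, conditionally on $S_n$. Take $\Pi=-\log\det$ on a non-empty closed g-convex set $\MM$, and $\Pi=\infty$ elsewhere. Then, with probability at least $1-\exp\{-cn/\log(2n)\}$,
\[
\inf_{\Sigma\in\MM}\Big(\prod_{i=1}^n x_i^{\tran}\Sigma^{-1}x_i\Big)^{1/n}
\;\ge\; e^{-C-1}\inf_{\Sigma\in\MM}\frac1n\sum_{i=1}^n x_i^{\tran}\Sigma^{-1}x_i .
\]
No measure of the size of $\MM$ enters, and $\Sigma_0$ need not belong to $\MM$. The constant $C$ cannot be replaced by a quantity which tends to zero as $n\to\infty$. For $p=1$ the gap is $\log\ave x_i^2-\ave\log x_i^2$, which tends to $-\E\log\chi^2_1\approx1.27$.

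A random sample from an elliptical distribution with scatter matrix $\Sigma_0$, and with no mass at the origin, can be written as
\begin{equation}\label{eq:ell}
x_i=r_iz_i,\qquad r_i>0,
\end{equation}
where $Z=(z_1,\ldots,z_n)$ is an unobserved random sample from $N_p(0,\Sigma_0)$ and $r_i$ may depend on $z_i$. Theorem \ref{Thm:main} therefore compares Tyler's M-estimator with the estimator one would use if $Z$ were available. No moments are required.

\begin{corollary}\label{Cor:ell}
Let $\Pi$ be a shape penalty, assume \eqref{eq:ell}, and let $\hsig_N$ solve the normal problem for $Z$. Then Tyler's objective function for $X$ satisfies
\[
L_T(\hsig_N)-\inf L_T\le p\,\Delta_p(Z).
\]
Moreover, if $\hsig_T$ is Tyler's M-estimator under the penalty $\eta\Pi$, with $\eta>1$, then $\Pi(\hsig_T)\le\Pi(\hsig_N)+p\,\Delta_p(Z)/(\eta-1)$.
\end{corollary}

\subsection{Well-posedness of the penalized M-estimators}

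Let
\[
J(X)=\{\theta>0\mid A_\theta(X)>-\infty\}
\qquad\text{and}\qquad
\kappa(X)=\inf J(X),
\]
with $\inf\emptyset=\infty$. These depend only on the penalty and on the linear span of the sample. For a shape penalty $f(c\Sigma)=f(\Sigma)+p\log c$, so that $J(X)\subset\{p\}$ and
\begin{equation}\label{eq:scale}
\min_{c>0}L(c\Sigma;M)=p\log\tr(\Sigma^{-1}M)+f(\Sigma)+p-p\log p,
\end{equation}
with the minimum attained at $c=\tr(\Sigma^{-1}M)/p$. In this case $\kappa(X)=p$ whenever the normal objective is bounded below. For the Kullback--Leibler penalty $\kappa(X)=0$.

\begin{theorem}\label{Thm:well}
Let $n,p\ge1$ and let $\Pi$ be any penalty. For almost every $X$, the following statements hold simultaneously for all $\rho$ satisfying Condition M.
\begin{itemize}
\item[(a)] The minimization of $L_\rho$ is well-posed if and only if the normal problem is well-posed and $K_\rho>\kappa(X)$.
\item[(b)] Suppose $\Pi$ is a shape penalty and $K_\rho>p$. Then the minimization of $L_\rho$ is well-posed if and only if the normal problem is, and $L_\rho$ is bounded below if and only if $L(\cdot\,;S_n)$ is. If every weighted normal problem has a solution, then $L_\rho$ has a minimizer.
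\item[(c)] If $\psi$ is strictly increasing and $L_\rho$ has a minimizer, then its minimizers are exactly the solutions of one weighted normal problem. In particular, the minimizer is unique if the weighted normal problems have unique solutions.
\end{itemize}
\end{theorem}

Thus, under any shape penalty, the $t_\nu$ estimators for all $\nu>0$ become well-posed at the same sample size, and at the same value of the tuning parameter, as the penalized sample covariance matrix. Neither g-convexity nor the exceptional null set can be removed.

\begin{example}
Let $p\ge2$, and consider the one-factor model $\Sigma=\sigma^2I_p+vv^{\tran}$. The normal problem is almost surely well-posed for $n\ge2$, since $S_n$ then has rank at least two. For the $t_\nu$ loss, take $v=x_1$ and let $\sigma\to0$. Then
\[
L_\rho=\{(\nu+p)(n-1)/n-(p-1)\}\log\sigma^{-2}+O(1),
\]
which tends to $-\infty$ whenever $n<(\nu+p)/(\nu+1)$. Without g-convexity, therefore, robustness can raise the required sample size from $2$ to the order of $p$.

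Next consider the g-convex model of diagonal matrices. Let $n\ge2$, let $x_1=(1,0,\ldots,0)^{\tran}$, and let the other observations have no zero coordinates. The normal problem is well-posed, but the same calculation applies to $\Sigma=\diag(1,\sigma^2,\ldots,\sigma^2)$. So the null set can contain linearly independent samples, and the usual notion of general position is not enough.
\end{example}

\begin{itemize}
\item \emph{Remark 1.} For $n\ge2$, Theorem \ref{Thm:well} remains true if the sample is replaced by the residuals $x_i-\bar x$ or by the pairwise differences $x_i-x_j$, although these have no joint density. This is shown at the end of its proof.
\end{itemize}

\subsection{Tyler's M-estimator}

Let $\Pi$ be a shape penalty. Then $L_T$ is scale invariant, and we call Tyler's problem well-posed if it is so under the constraint $\det\Sigma=1$. The classical case $\Pi=0$, $n=p$ shows that an exception must be allowed, since every $S(w)$ then minimizes $L_T$. We say that the sample \emph{saturates} the model if
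\[
\inf_\Sigma L(\Sigma;XWX^{\tran}/n)-(p/n)\log\det W
\]
is finite and does not depend on $W\in\mP^n$. This turns out to be the only exception.

\begin{theorem}\label{Thm:Tyler}
Let $\Pi$ be any shape penalty. For almost every $X$ the following statements hold.
\begin{itemize}
\item[(a)] $L_T$ is bounded below if and only if $L(\cdot\,;S_n)$ is. If every weighted normal problem has a solution, and in particular if the normal problem is well-posed, then $L_T$ has a minimizer.
\item[(b)] For $n\ge3$, Tyler's problem is well-posed if and only if the normal problem is well-posed and the sample does not saturate the model.
\item[(c)] Suppose $\hsig$ minimizes $L_T$ and $x_i^{\tran}\hsig^{-1}x_j\ne0$ for some $i\ne j$. Then the ratios $s_i/s_j$ are the same at all minimizers. The minimizers are the positive multiples of the solutions of the weighted normal problem with $w_i=1/s_i(\hsig)$.
\end{itemize}
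\end{theorem}

\begin{itemize}
\item \emph{Remark 2.} By \eqref{eq:grad} below, saturation forces $X^{\tran}\hsig^{-1}X=pI_n$ for every solution $\hsig$ of the normal problem. It is thus ruled out by a single normal fit for which this identity fails. For $n>p$ the identity always fails, and the non-orthogonality in (c) is automatic.
\item \emph{Remark 3.} Part (b) is false for $n=2$. Take $p=2$ and the g-convex constraint $\Sigma_{12}\ge0$, for which there is no saturation. If $x_1$ has positive coordinates, then $S(w)$ minimizes $L_T$ for all large $w_1/w_2$.
\end{itemize}

\section{The reweighting algorithm}\label{Sec:Alg}

Starting from positive weights $w^{(0)}$, the algorithm of Yi and Tyler (2026) computes
\begin{equation}\label{eq:alg}
\Sigma_k\in\argmin_{\Sigma}L(\Sigma;S(w^{(k)})),
\qquad
w_i^{(k+1)}=u\{s_i(\Sigma_k)\}.
\end{equation}
Their Theorem 6 states, for a concave and g-convex $\rho$ and a finite g-convex penalty, that the iterates accumulate at minimizers of $L_\rho$ provided the robust problem is well-posed. By Theorem \ref{Thm:well}, for a shape penalty, $K_\rho>p$ and almost every sample, this proviso holds as soon as the first step of \eqref{eq:alg} is well-posed.

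Our results also control the speed of the algorithm for Tyler's weight function $u(s)=p/s$, whose loss has no strict convexity in $\log s$. We measure the size of a step by
\[
\delta_k=\ave\big|w_i^{(k)}/w_i^{(k+1)}-1\big| .
\]

\begin{theorem}\label{Thm:alg}
Let $\Pi$ be any shape penalty and $u(s)=p/s$, and consider samples for which the normal problem is well-posed.
\begin{itemize}
\item[(a)] If \eqref{eq:ell} holds and $w^{(0)}_i=1$ for all $i$, then
\[
\sum_{k=0}^\infty\delta_k^2\le2\Delta_p(Z)+2\Big(\max_i\log r_i^2-\ave\log r_i^2\Big).
\]
\item[(b)] For almost every $X$ satisfying the hypothesis of Theorem \ref{Thm:Tyler}(c), and for every $w^{(0)}$, we have $L_T(\Sigma_k)\to\min L_T$ and $w_i^{(k)}/w_j^{(k)}\to s_j(\hsig)/s_i(\hsig)$, both at a geometric rate.
\end{itemize}
\end{theorem}

By (a), the expected number of steps with $\delta_k>\varepsilon$ is at most $2C/\varepsilon^2$ for normal data, whatever $n$, $p$, $\Sigma_0$ and $\Pi$ may be. For $t_\nu$ data one can take $r_i^2\sim\nu/\chi^2_\nu$, and the bound becomes $C_\nu\log(2n)/\varepsilon^2$. The rate in (b) depends on the sample and on the penalty.

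\section{Constrained estimation and sample size thresholds}\label{Sec:con}

The \emph{threshold} of an estimation problem is the smallest $n$ for which it is well-posed for almost every sample.

\begin{corollary}\label{Cor:thr}
Let $\Pi$ be any shape penalty, for instance the constraint defined by a closed g-convex cone in $\mP^p$. Suppose the normal problem has a finite threshold $n_0$. Then every $\rho$ satisfying Condition M with $K_\rho>p$ has threshold $n_0$, and Tyler's problem has threshold $n_0$ or $n_0+1$.
\end{corollary}

Suppose now that $\Pi$ is the constraint defined by a closed cone which contains the entire geodesic line through any two of its points, as for the Kronecker and group symmetric models. The normal, $t_\nu$ and Tyler objective functions are real analytic along these lines, so two distinct minimizers produce a whole line of minimizers. For these three losses, well-posedness then means that the estimator exists and is unique, up to scale in Tyler's case.

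\begin{example}
Consider the tensor model $\Sigma=\Sigma_1\otimes\cdots\otimes\Sigma_m$, with $m\ge2$ and $\Sigma_j\in\mP^{p_j}$. Put $g=\max_{i<j}\gcd(p_i,p_j)$ and
\[
R=n\prod_{j=1}^mp_j+\sum_{\emptyset\ne I\subset\{1,\ldots,m\}}(-1)^{|I|}\{\gcd(p_j:j\in I)\}^2 .
\]
Derksen et al.\ (2022, Theorem 1.1) prove that the normal objective is unbounded below if $R<0$, and almost surely has a minimizer if $R\ge0$. In the latter case, for $n\ge2$, the minimizer is almost surely unique if and only if $R>g^2$ or $g=1$. Furthermore, a normal minimizer exists if and only if the orbit of $X\ne0$ under the product of the special linear groups is closed (Am\'endola et al., 2021), and rescaling the columns of $X$ does not affect this. By Theorems \ref{Thm:well} and \ref{Thm:Tyler}, the whole classification carries over to every $t_\nu$ estimator. Its existence part carries over to Tyler's M-estimator and to Huber's M-estimators with sill above $p=\prod_jp_j$.
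\end{example}

\section{Concluding remarks}\label{Sec:end}

Under g-convexity, and for continuously distributed data, the existence theory of regularized M-estimators of scatter reduces to that of the regularized sample covariance matrix. A new penalty or structure needs to be analyzed only once, under the normal likelihood.

We have not tried to optimize the constant $C$, and we do not know whether the logarithm in \eqref{eq:main} is needed. The results say nothing about samples in the exceptional null set. They therefore do not determine breakdown points, which depend on the behavior of the estimator near that set.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Geodesic convexity}

Write $D(t)$ for the diagonal matrix with diagonal $t$. The geodesics of $\mP^p$ are the curves $\tau\mapsto Be^{\tau D(t)}B^{\tran}$ with $B$ non-singular, and the distance is $d(\Sigma_0,\Sigma_1)=\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F$. A function is g-convex if it is convex along geodesics. A set is g-convex if it contains the geodesic segment between any two of its points. The function $\log\det$ is affine along geodesics, so $f$ is g-convex. The space $\mP^p$ is a complete CAT(0) space. Hence the nearest point projection onto a non-empty closed g-convex set exists and does not increase distances (Bridson and Haefliger, 1999, Theorem II.10.39 and Proposition II.2.4).

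For $X\ne0$, the function
\begin{equation}\label{eq:joint}
(\Sigma,W)\mapsto\log\tr(\Sigma^{-1}XWX^{\tran})
\end{equation}
is jointly g-convex on $\mP^p\times\mP^n$. Indeed, if $\Sigma_\tau^{-1}=B_1e^{\tau D(a)}B_1^{\tran}$ and $W_\tau=B_2e^{\tau D(b)}B_2^{\tran}$, then the trace equals $\sum_{i,j}(B_1^{\tran}XB_2)_{ij}^2e^{\tau(a_i+b_j)}$, which is log-convex in $\tau$; compare Wiesel (2012). As in the Euclidean case, the infimum of a jointly g-convex function over one argument is g-convex in the other.

\begin{lemma}\label{Lem:basic}
(a) Let $\ell:\mP^p\to(-\infty,\infty]$ be g-convex, lower semicontinuous and not identically infinite. The following are equivalent: its minimization is well-posed; its sublevel sets are compact; $\ell(\Sigma)\ge\varepsilon\|\log\Sigma\|_F-b$ for some $\varepsilon>0$ and $b\in\R$.

(b) If $M\ge0$, the minimization of $L(\cdot\,;M)$ is well-posed, and $M'\ge aM$ for some $a>0$, then the minimization of $L(\cdot\,;M')$ is well-posed. In particular, the normal problem and all weighted normal problems are well-posed together.
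\end{lemma}

\begin{proof}
(a) This is standard; compare D\"umbgen and Tyler (2016, Lemma 3.13). Suppose the problem is well-posed. Take a sphere, centered at a minimizer, which has all the minimizers in its interior. By lower semicontinuity the minimum of $\ell$ on this sphere exceeds $\min\ell$, and convexity along rays gives linear growth outside it. The other implications are immediate.

(b) Otherwise some sublevel set of $L(\cdot\,;M')$ is closed, g-convex and unbounded, and so contains a geodesic ray $\Sigma_\tau$, $\tau\ge0$. On this ray $f$ is bounded above. Being finite and convex, it is also bounded below by an affine function of $\tau$. Hence $\tr(\Sigma_\tau^{-1}M')$ grows at most linearly. As a non-negative combination of exponentials, it is then bounded. So $L(\Sigma_\tau;M)$ is bounded above, contrary to (a).
\end{proof}

\section{Proofs}

Let $\mF_m$ be the class of g-convex functions $F:\mP^m\to\R$ which are non-decreasing in the Loewner order and satisfy $F(aW)=F(W)+\log a$ for $a>0$. The last two properties give
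\begin{equation}\label{eq:sandwich}
aW\le W'\le bW\quad\Longrightarrow\quad F(W)+\log a\le F(W')\le F(W)+\log b .
\end{equation}
So a function with these two properties which is finite at one point is finite and continuous everywhere. Let $\R^n_0=\{t\in\R^n\mid\sum_it_i=0\}$.

If $A_\theta(X)$ is finite, then by \eqref{eq:joint} the function
\begin{equation}\label{eq:F}
F_X(W)=\inf_\Sigma\big\{\log\tr(\Sigma^{-1}XWX^{\tran}/n)+f(\Sigma)/\theta\big\}
\end{equation}
belongs to $\mF_n$. Since $\inf_{t\in\R^n_0}\log\ave(e^{t_i}s_i)=\ave\log s_i$, we have
\begin{equation}\label{eq:AG}
A_\theta(X)=\theta F_X(I),
\qquad
G_\theta(XQ)=\theta\inf_{t\in\R^n_0}F_X(Qe^{D(t)}Q^{\tran}).
\end{equation}

\subsection*{\small\emph{Proof of Theorem \ref{Thm:main}}}

We first bound the decrease of $F$ along one random geodesic.

\begin{lemma}\label{Lem:split}
Let $m\ge2$ and $F\in\mF_m$. Let $P$ be a uniformly distributed orthogonal projection of rank $k=\lfloor m/2\rfloor$ on $\R^m$, and put $H=P-(k/m)I$. Then $\epsilon=F(I)-\inf_{\tau\in\R}F(e^{\tau H})$ satisfies
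\[
\Pr(\epsilon>y)\le3\{\cosh(y/6)\}^{-m/4},\qquad y>0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a determinant.} The set
\[
\mathcal K=\{W\in\mP^m\mid\det W=1,\ F(W)\le F(I)-y\}
\]
is closed and g-convex, and we may assume that it is not empty. Let $e^{-Y}$ be its nearest point to $I$. This point does not depend on $P$. We have $\tr Y=0$, and \eqref{eq:sandwich} shows that the largest eigenvalue of $Y$ is at least $y$.

If $\epsilon>y$, then $e^{\tau H}\in\mathcal K$ for some $\tau\ne0$. Suppose that $\tau>0$, and write $P=UU^{\tran}$ with $U^{\tran}U=I_k$. The projection onto $\mathcal K$ does not increase distances, so
\[
d(e^{-Y},e^{\tau H})\le d(I,e^{\tau H})=\tau\|H\|_F,\qquad\text{where }\|H\|_F^2=k(1-k/m).
\]
The left side equals $\|\mu\|$, where $\mu_1\ge\cdots\ge\mu_m$ are the logarithms of the eigenvalues of $e^{\tau H/2}e^{Y}e^{\tau H/2}$. Note that $\sum_j\mu_j=0$. By eigenvalue interlacing and the Cauchy--Schwarz inequality,
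\begin{align*}
\tau\|H\|_F^2+\log\det(U^{\tran}e^YU)
&=\log\det(U^{\tran}e^{\tau H/2}e^{Y}e^{\tau H/2}U)\\
&\le\sum_{j\le k}\mu_j-\frac km\sum_{j\le m}\mu_j
\le\|H\|_F\|\mu\|\le\tau\|H\|_F^2 .
\end{align*}
Hence $\det(U^{\tran}e^YU)\le1$. The case $\tau<0$ is the same, with $I-P$ and $m-k$ in place of $P$ and $k$.

Let $b$ be the vector of eigenvalues of $Y$. By Markov's inequality it now suffices to show, for $k\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$ and a uniformly distributed $m\times k$ matrix $U$ with orthonormal columns, that
\begin{equation}\label{eq:aff}
\varphi(b):=\E\det(U^{\tran}e^{D(b)}U)^{-m/4}\le\sqrt2\,\{\cosh(y/6)\}^{-m/4}.
\end{equation}
The exponent is chosen so that $\varphi(b)$ is the Hellinger affinity between the uniform distribution and a matrix angular central Gaussian distribution (Chikuse, 1990).

\emph{Step 2: reduction to one large eigenvalue.} Let $N$ be an $m\times k$ standard normal matrix. Then $U=N(N^{\tran}N)^{-1/2}$ is independent of $N^{\tran}N$, so
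\[
\varphi(b)=\E\det(N^{\tran}e^{D(b)}N)^{-m/4}\big/\,\E\det(N^{\tran}N)^{-m/4}.
\]
The denominator is finite because $k<m/2+1$. The same inequality allows the use of the multivariate gamma integral (Muirhead, 1982, Theorem 2.1.11),
\[
(\det M)^{-m/4}\propto\int_{\mP^k}e^{-\tr(MT)/2}(\det T)^{m/4-(k+1)/2}\,dT .
\]
Taking expectations over the rows of $N$ gives
\[
\varphi(b)\propto\int_{\mP^k}\exp\Big\{-\frac12\sum_{i=1}^m\log\det(I+e^{b_i}T)\Big\}(\det T)^{m/4-(k+1)/2}\,dT .
\]
The sum in the exponent is a symmetric convex function of $b$. Therefore $\varphi(b)\le\varphi(b')$ whenever $b'$ is a convex combination of permutations of $b$. Assume $b_1=\max_ib_i\ge y$. Averaging over the permutations which fix the first coordinate gives $b_1(1,-\frac1{m-1},\ldots,-\frac1{m-1})$, and averaging over all permutations gives $0$. The vector $b'=y(1-\frac1m,-\frac1m,\ldots,-\frac1m)$ lies between these two, so $\varphi(b)\le\varphi(b')$.

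\emph{Step 3: a one-dimensional calculation.} Put $\alpha=k/m\in[1/3,2/3]$ and
\[
\Lambda(x)=\log(1-\alpha+\alpha e^x)-\alpha x .
\]
The squared length $\beta$ of the first row of $U$ has the Beta$(k/2,(m-k)/2)$ distribution. Define $\xi$ by $\beta=\alpha e^\xi/(1-\alpha+\alpha e^\xi)$. Then $\xi$ has a density $q\propto e^{-m\Lambda/2}$, and
\[
\log\det(U^{\tran}e^{D(b')}U)=\log(1-\beta+e^y\beta)-\alpha y=\Lambda(\xi+y)-\Lambda(\xi).
\]
So $\varphi(b')=\int\{q(x)q(x+y)\}^{1/2}dx$. Splitting the integral at $x=-y/2$ and applying the Cauchy--Schwarz inequality to each part gives
\[
\varphi(b')\le\Pr(\xi<-y/2)^{1/2}+\Pr(\xi>y/2)^{1/2}.
\]
As $\Lambda$ is convex with $\Lambda(0)=0$, it is superadditive on each half-line. Hence
\[
\Pr(\pm\xi>y/2)\le e^{-m\Lambda(\pm y/2)/2}\Pr(\pm\xi>0).
\]
Finally, $\Lambda$ is the cumulant generating function of the mean zero distribution on $\{-\alpha,1-\alpha\}$. This distribution dominates the symmetric one on $\{-1/3,1/3\}$ in the convex order, so $\Lambda(x)\ge\log\cosh(x/3)$. Since $\Pr(\xi<0)^{1/2}+\Pr(\xi>0)^{1/2}\le\sqrt2$, we obtain \eqref{eq:aff}.
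\end{proof}

In view of \eqref{eq:AG}, Theorem \ref{Thm:main} is the case $F=F_X$ of the next lemma.

\begin{lemma}\label{Lem:flat}
For any $F\in\mF_n$, the variable $\Delta=F(I)-\inf_{t\in\R^n_0}F(Qe^{D(t)}Q^{\tran})$ satisfies the bounds in \eqref{eq:main}.
\end{lemma}

\begin{proof}
Assume $n\ge2$, since $\Delta=0$ for $n=1$. Starting from $\{1,\ldots,n\}$, split one block at a time, in a fixed order, into two blocks whose sizes differ by at most one. Stop when only singletons remain. For a partition into blocks of sizes $m_1,\ldots,m_r$, let $P_j$ be the projection onto the span of the columns of $Q$ in the $j$th block, and define the \emph{value} of the partition to be
\[
\inf_{t\in\R^r}\Big\{F\Big(\sum_je^{t_j}P_j\Big)-\sum_j\frac{m_j}{n}t_j\Big\}.
\]
The initial value is $F(I)$ and the final value is $F(I)-\Delta$.

Suppose that the current value is finite, and that the first block, of size $m=m_1$, is to be split. Condition on $P_1,\ldots,P_r$, which determine all earlier values. Write $P_1=VV^{\tran}$ with $V^{\tran}V=I_m$, and define on $\mP^m$
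\[
F'(W)=\frac nm\inf_{t\in\R^r}\Big\{F\Big(e^{t_1}VWV^{\tran}+\sum_{j>1}e^{t_j}P_j\Big)-\sum_j\frac{m_j}{n}t_j\Big\}.
\]
When $t$ moves along a line and $W$ along a geodesic, the argument of $F$ moves along a geodesic. So $F'$ is g-convex. It is also non-decreasing and finite at $I$, and a shift of $t_1$ shows that $F'(aW)=F'(W)+\log a$. Thus $F'\in\mF_m$.

The current value is $(m/n)F'(I)$. In the notation of Lemma \ref{Lem:split}, the value after the split is $(m/n)\inf_\tau F'(e^{\tau H})$, where $P$ is conditionally uniform. It follows by induction that all values are almost surely finite, and that
\[
n\Delta=\sum m\epsilon .
\]
Here the sum is over all splits, $m$ is the size of the block being split, and each $\epsilon$ satisfies the bound of Lemma \ref{Lem:split} conditionally on the earlier splits.

Since $\log\cosh x\ge\min(x,x^2)/4$ for $x\ge0$, that bound gives
\[
\Pr(m\epsilon>x)\le3\exp\{-c_0\min(x,x^2/m)\},\qquad c_0=1/576 .
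\]
So for $0<\lambda\le c_0/2$ we have, conditionally,
\begin{align*}
\E e^{\lambda m\epsilon}&=1+\lambda\int_0^\infty e^{\lambda x}\Pr(m\epsilon>x)\,dx\\
&\le1+3\lambda\big\{2/c_0+(\pi m/c_0)^{1/2}e^{\lambda^2m/(4c_0)}\big\}
\le\exp(C_0\lambda\sqrt m+C_0\lambda^2m),
\end{align*}
where $C_0$ is an absolute constant.

The splits occur at depths $j=0,\ldots,h-1$, where $h=\lceil\log_2n\rceil$. At depth $j$ there are at most $2^j$ blocks, of total size at most $n$. Since $2^{h-1}<n$,
\[
\sum m\le nh
\qquad\text{and}\qquad
\sum\sqrt m\le\sum_{j<h}(2^jn)^{1/2}\le4n .
\]
With $\lambda=c_0/(2h)$, successive conditioning yields $\E e^{\lambda n\Delta}\le e^{5C_0\lambda n}$. The inequalities of Jensen and Markov now give \eqref{eq:main} with $C=5C_0$.
\end{proof}

\subsection*{\small\emph{Proof of Corollary \ref{Cor:ell}}}

Tyler's objective functions for $X$ and for $Z$ differ by a constant, so we may work with $Z$. By \eqref{eq:scale}, $\hsig_N$ attains $A_p(Z)$. Hence $L_T(\hsig_N)\le A_p(Z)$, while $\inf L_T=G_p(Z)$. This proves the first claim. The second follows from the first and from
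\[
L_T(\hsig_T)+(\eta-1)\Pi(\hsig_T)\le L_T(\hsig_N)+(\eta-1)\Pi(\hsig_N).\qquad\square
\]

\subsection*{\small\emph{Proof of Theorem \ref{Thm:well}}}

We first show that almost every $X$ has non-zero columns and satisfies
\begin{equation}\label{eq:good}
G_\theta(X)>-\infty\quad\text{for all }\theta\in J(X).
\end{equation}
Both $A_\theta(X)$ and $G_\theta(X)$ are upper semicontinuous in $(\theta,X)$. The set of $X$ violating \eqref{eq:good} is therefore the projection of a Borel set, and so is universally measurable. Both functions are also concave in $\theta$. Hence $J(X)=J(XQ)$ is an interval, and it is enough to verify \eqref{eq:good} at its rational points and at any endpoints which it contains. By Theorem \ref{Thm:main}, for each $X$ the sample $XQ$ satisfies \eqref{eq:good} for almost every $Q$. Lebesgue measure is invariant under $X\mapsto XQ$, so the claim follows from Fubini's theorem. From now on, fix such an $X$.

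\emph{Sufficiency in (a).} Choose $\theta\in J(X)$ with $\theta<K_\rho$. The function $h(a)=\rho(e^a)$ is convex, and its derivative $\psi(e^a)$ increases from $0$ to $K_\rho$. So $h(a)-\theta a\to\infty$ as $|a|\to\infty$. We have
\begin{equation}\label{eq:lower}
L_\rho(\Sigma)\ge G_\theta(X)+\ave\{h(\log s_i)-\theta\log s_i\}.
\end{equation}
Thus every $\log s_i$ is bounded on a sublevel set of $L_\rho$, and hence so is $L(\cdot\,;S_n)-L_\rho$. This sublevel set is then a closed subset of a sublevel set of $L(\cdot\,;S_n)$, which is compact.

\emph{Necessity in (a).} Suppose that the minimization of $L_\rho$ is well-posed. By the concavity of $\rho$,
\begin{equation}\label{eq:upper}
L_\rho(\Sigma)\le L(\Sigma;u(1)S_n)+\rho(1)-u(1),
\end{equation}
so the normal problem is well-posed by Lemma \ref{Lem:basic}. Define
\[
\Phi(a)=\inf\{f(\Sigma)\mid\log\bar s\le a\}.
\]
This function is convex, non-increasing and finite for large $a$, and $A_\theta(X)=\inf_a\{\theta a+\Phi(a)\}$. So $\theta>0$ belongs to $J(X)$ if and only if $\Phi$ has an affine minorant of slope $-\theta$.

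We have $\Phi(a)\ge\min L(\cdot\,;S_n)-e^a>-\infty$. Also $\Phi(a)\to\infty$ as $a\to-\infty$, because $\bar s$ is bounded away from zero on the compact sublevel sets of $L(\cdot\,;S_n)$. The affine minorants of $\Phi$ have non-positive slopes, and their supremum is the closure of $\Phi$, which is not constant. One of them therefore has a negative slope. Hence $J(X)\ne\emptyset$, which settles the case $K_\rho=\infty$.

Let $K_\rho<\infty$. By Lemma \ref{Lem:basic}(a) and Jensen's inequality, there are $\varepsilon\in(0,K_\rho)$ and $b$ such that
\[
\varepsilon\log^+\bar s-b\le L_\rho(\Sigma)\le\rho(\bar s)+f(\Sigma)\le\rho(1)+K_\rho\log^+\bar s+f(\Sigma).
\]
So $\Phi(a)\ge-(K_\rho-\varepsilon)a-b-\rho(1)$ for $a\ge0$. Consequently $\Phi$ has a supporting line with slope in $(-K_\rho,0]$. A suitable convex combination of this line and the previous minorant has slope in $(-K_\rho,0)$. Thus $\kappa(X)<K_\rho$.

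\emph{Part (b).} By \eqref{eq:scale}, $L(\cdot\,;aS_n)$ is bounded below, for one or for all $a>0$, if and only if $J(X)=\{p\}$. The first assertion now follows from (a), and the second from \eqref{eq:lower} and \eqref{eq:upper}.

For the third, take a minimizing sequence for $L_\rho$. By \eqref{eq:lower} we may assume that $s_i\to s_i^*\in(0,\infty)$ and $f\to f^*\in\R$ along it. Put $w_i=u(s_i^*)$, and let $\hsig$ minimize $L(\cdot\,;S(w))$. Then $L(\hsig;S(w))\le\ave(w_is_i^*)+f^*$. By concavity,
\begin{equation}\label{eq:MM}
L_\rho(\Sigma)\le L(\Sigma;S(w))+\ave\{\rho(s_i^*)-w_is_i^*\}\qquad\text{for all }\Sigma .
\end{equation}
Hence $L_\rho(\hsig)\le\ave\rho(s_i^*)+f^*=\inf L_\rho$.

\emph{Part (c).} Here $h$ is increasing and strictly convex, and each $\log s_i$ is g-convex. If some $s_i$ differed at two minimizers, then $L_\rho$ would be smaller at their geodesic midpoint. So each $s_i$ has the same value $s_i^*$ at all minimizers. With these values, equality holds in \eqref{eq:MM} at every minimizer of $L_\rho$. It follows that every minimizer of $L(\cdot\,;S(w))$ minimizes $L_\rho$.

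For the converse we argue as Yi and Tyler (2026) do. The two sides of \eqref{eq:MM} differ by a non-negative differentiable function which vanishes at a minimizer of $L_\rho$. They therefore have the same one-sided derivatives along geodesics from that point. By g-convexity, the point minimizes $L(\cdot\,;S(w))$.

\emph{Remark 1.} Only \eqref{eq:good} and the absence of zero columns were used above. For pairwise differences, consider the $n$ subsamples $\{x_j-x_i\mid j\ne i\}$. For residuals, consider the $n$ subsamples $\{x_j-\bar x\mid j\ne i\}$. Each is the image of $X$ under a linear map onto $\R^{p\times(n-1)}$, and so satisfies \eqref{eq:good} for almost every $X$. Each has the same span, and hence the same set $J$, as the full collection. The average of $\log s$ over the full collection is the mean of its averages over the $n$ subsamples. So \eqref{eq:good} holds for the full collection. \quad$\square$

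\subsection*{\small\emph{Proof of Theorem \ref{Thm:Tyler}}}

Let $n\ge2$ and $F\in\mF_n$. The function $\tilde F=F-n^{-1}\log\det$ is g-convex and scale invariant. For a subspace $V\subset\R^n$ with orthogonal projection $P_V$, define the slope
\[
\sigma(V)=\lim_{\tau\to\infty}\tilde F(e^{\tau P_V})/\tau .
\]
Write $\sigma(v)$ for the slope of the line spanned by $v$, and let $\mZ=\{v\ne0\mid\sigma(v)\le0\}$.

\begin{lemma}\label{Lem:rigid}
(a) If $v\in\mZ$, then $\tilde F(W+vv^{\tran})\le\tilde F(W)$ for all $W\in\mP^n$.

(b) If $n\ge3$ and $\mZ$ has positive Lebesgue measure, then $\tilde F$ is constant.
\end{lemma}

\begin{proof}
For any basis $v_1,\ldots,v_n$, the function $t\mapsto\tilde F(\sum_ie^{t_i}v_iv_i^{\tran})$ is convex on $\R^n$. Its limiting slope in a direction $t$ is a subadditive function of $t$, and is unchanged when a constant is added to all coordinates of $t$. By \eqref{eq:sandwich}, the limiting slope in the direction of the indicator of an index set $\mathcal I$ is $\sigma(\spn\{v_i\mid i\in\mathcal I\})$.

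For (a), write $W=\sum_iv_iv_i^{\tran}$ with $v_1$ proportional to $v$, and note that a convex function with non-positive limiting slope is non-increasing.

For (b), subadditivity has two consequences. First, $\sigma(V)\le0$ whenever $V$ is spanned by vectors in $\mZ$. Second, if $V+V'=\R^n$, then $\sigma(V\cap V')\le\sigma(V)+\sigma(V')$. To see the latter, choose a basis adapted to both subspaces. The indicators of $V$ and $V'$ then add up to the indicator of $V\cap V'$ plus the constant $1$.

Now fix any $v\ne0$. By Fubini's theorem, the unit vectors $a\perp v$ for which the plane $\spn(v,a)$ is spanned by vectors in $\mZ$ form a set of positive spherical measure. This set contains a basis $a_1,\ldots,a_{n-1}$ of $v^\perp$. Since $n\ge3$, both $V=\spn(v,a_1)$ and $V'=\spn(v,a_2,\ldots,a_{n-1})$ are spanned by vectors in $\mZ$. Their sum is $\R^n$ and their intersection is $\spn(v)$, so $v\in\mZ$.

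By (a), $\tilde F$ is therefore non-increasing in the Loewner order. Being scale invariant, it is constant.
\end{proof}

For non-singular $B$, let $\phi_B(t)=F(Be^{D(t)}B^{\tran})$, regarded as a convex function on $\R^n_0$.

\begin{lemma}\label{Lem:generic}
For almost every $B$ the following statements hold.
\begin{itemize}
\item[(a)] The function $\phi_B$ has a minimizer.
\item[(b)] If $n\ge3$ and $\tilde F$ is not constant, then $\phi_B(t)\to\infty$ as $\|t\|\to\infty$.
\item[(c)] Suppose $F$ has a locally Lipschitz gradient. If $t^*$ minimizes $\phi_B$ and the matrix $B^{\tran}\nabla F(Be^{D(t^*)}B^{\tran})B$ is not diagonal, then for some $\gamma>0$
\begin{equation}\label{eq:EB}
\|\nabla\phi_B(t)\|\ge\gamma\|t-t^*\|\qquad\text{for all $t$ near $t^*$}.
\end{equation}
In particular, $t^*$ is the only minimizer.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Parts (a) and (b).} Use the polar decomposition $B=RQ$, and replace $F$ by $W\mapsto F(RWR)$. It then suffices to treat almost every orthogonal $Q=(q_1,\ldots,q_n)$.

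Suppose first that $\mZ$ is a null set. Let $\chi(\tau)=F(e^{\tau q_1q_1^{\tran}})$. Almost surely $\chi(\tau)-\tau/n$ is bounded below, by Lemma \ref{Lem:flat}, and its limiting slope $\sigma(q_1)$ lies in $(0,1-1/n]$. Put $\alpha=1/n+\sigma(q_1)/2\in(1/n,1)$. Then $\chi(\tau)-\alpha\tau$ is bounded below on $\R$. Condition on $q_1$, and let the columns of $V$ be an orthonormal basis of $q_1^\perp$. As in the proof of Lemma \ref{Lem:flat},
\[
F'(W)=(1-\alpha)^{-1}\inf_\tau\{F(e^\tau q_1q_1^{\tran}+VWV^{\tran})-\alpha\tau\}
\]
belongs to $\mF_{n-1}$. Lemma \ref{Lem:flat}, applied to $F'$, gives an almost surely finite $b$ such that
\[
\phi_Q(t)\ge\alpha t_1+\frac{1-\alpha}{n-1}\sum_{i>1}t_i-b=\frac{n\alpha-1}{n-1}\,t_1-b,\qquad t\in\R^n_0 .
\]
The coefficient of $t_1$ is positive, and the same argument applies to each coordinate. Hence $\phi_Q(t)\to\infty$ as $\|t\|\to\infty$.

Suppose next that $\mZ$ is not null. If $n\ge3$, then $\tilde F$ and $\phi_Q$ are constant by Lemma \ref{Lem:rigid}(b). Let $n=2$. If neither $q_1$ nor $q_2$ is in $\mZ$, then $\phi_Q$ tends to infinity in both directions. Otherwise assume $q_1\in\mZ$. All but countably many points of a subset of the circle are limits of that subset from both sides. So we may assume that $v_\pm=q_1\pm a_\pm q_2\in\mZ$ for some $a_\pm>0$. The matrix
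\[
W_*=a_-v_+v_+^{\tran}+a_+v_-v_-^{\tran}
\]
is positive definite, and is diagonal in the basis $q_1,q_2$. For any $W$ and $\lambda>0$, Lemma \ref{Lem:rigid}(a) gives $\tilde F(W_*+W/\lambda)=\tilde F(W+\lambda W_*)\le\tilde F(W)$. Letting $\lambda\to\infty$ shows that $W_*$ minimizes $\tilde F$. Hence $\phi_Q$ has a minimizer.

\emph{Part (c).} Let $\Xi(B)=B^{\tran}\nabla F(BB^{\tran})B-I/n$. This symmetric matrix is locally Lipschitz in $B$, and has trace zero by the homogeneity of $F$. Also
\[
\Xi(BQ)=Q^{\tran}\Xi(B)Q
\qquad\text{and}\qquad
\nabla\phi_B(t)=\diag\Xi(Be^{D(t)/2}).
\]
The hypothesis on $t^*$ says that $Be^{D(t^*)/2}$ belongs to
\[
\mathcal C=\{B\mid\diag\Xi(B)=0,\ \Xi(B)\ne0\}.
\]
Divide $\mathcal C$ into finitely many pieces, according to the partition of $\{1,\ldots,n\}$ into the connected components of the graph with edges $\{ij\mid\Xi(B)_{ij}\ne0\}$. Fix a piece, with $k$ components say. On this piece the diagonal entries of $\Xi$ vanish, as do the entries joining different components. Call these the \emph{constrained entries}.

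Let $B_0=R_0Q_0$ be a point of the piece, and put $\Xi_0=\Xi(B_0)$. Near $B_0$ use the coordinates $B=RQ_0e^\Omega$, with $R\in\mP^n$ and $\Omega$ skew-symmetric. Then
\[
\Xi(B)=e^{-\Omega}\,\Xi(RQ_0)\,e^{\Omega}.
\]
At $B_0$, the derivative with respect to $\Omega$ is the map $\Omega\mapsto\Xi_0\Omega-\Omega\Xi_0$. Let $r$ be the rank of this map when only the constrained entries are retained. We claim that
\begin{equation}\label{eq:rank}
r=n-1\ \text{ if }k=1,\qquad r\ge n\ \text{ if }k\ge2 .
\end{equation}
A rotation in the plane of an edge $ij$ changes the $i$th and $j$th diagonal entries at opposite non-zero rates, and changes no other constrained entry. These rotations contribute $n-k$ to the rank. As the trace is zero, this proves the claim for $k=1$.

For $k\ge2$, let $\Xi_1,\ldots,\Xi_k$ be the diagonal blocks of $\Xi_0$, with $\Xi_1\ne0$. For $j>1$, the block $\Omega_{1j}$ affects only the $(1,j)$ block and its transpose, through $\Omega_{1j}\mapsto\Xi_1\Omega_{1j}-\Omega_{1j}\Xi_j$. The rank of this map is the number of pairs of unequal eigenvalues, one from $\Xi_1$ and one from $\Xi_j$. This number is at least two. Indeed, all blocks have trace zero, so $\Xi_1$ has a positive and a negative eigenvalue, while $\Xi_j$ has a non-positive and a non-negative one. Thus $r\ge n-k+2(k-1)\ge n$, which proves \eqref{eq:rank}.

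Choose $r$ constrained entries, and $r$ coordinates $\omega$ of $\Omega$, with non-singular Jacobian. Let $z\in\R^{n^2-r}$ denote the remaining coordinates of $(R,\Omega)$. Apply the implicit function theorem to the chosen entries of the smooth map $(M,\Omega)\mapsto e^{-\Omega}Me^\Omega$, with $M$ as a parameter, and then substitute the Lipschitz function $M=\Xi(RQ_0)$. Near $B_0$, the chosen entries of $\Xi(B)$ vanish exactly on a Lipschitz graph $\omega=\zeta(z)$, and their norm is at least a constant times $\|\omega-\zeta(z)\|$. Countably many such graphs cover $\mathcal C$. For one of them, parametrized as $B(z)$, put
\[
\Theta(z,t)=B(z)e^{D(t)/2},\qquad t\in\R^n_0 .
\]
Every $B$ satisfying the hypothesis of (c) equals $\Theta(z,-t^*)$ for one of these locally Lipschitz maps.

If $r\ge n$, the domain of $\Theta$ has dimension less than $n^2$, and so its image is null. Let $r=n-1$, so that the chosen entries are diagonal. By Rademacher's theorem and the area formula (Evans and Gariepy, 1992, Chapter 3), the points at which $\zeta$ is not differentiable or $\Theta$ has a singular derivative have a null image. At any other point $(z,-t^*)$, the derivative of $\Theta$ is non-singular also at $(z,0)$, because $\Theta(z,t+t')=\Theta(z,t)e^{D(t')/2}$. So the tangent spaces at $B(z)$ of the graph and of the manifold $\{B(z)e^{D(t)/2}\mid t\in\R^n_0\}$ meet only in zero. At the point $B(z)e^{D(t)/2}$, with $t$ small, $\|\omega-\zeta\|$ is therefore at least a constant times $\|t\|$, and hence so is $\|\diag\Xi\|$. This is \eqref{eq:EB}.
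\end{proof}

We now prove the theorem. The first assertion of (a) follows from \eqref{eq:scale} and \eqref{eq:good}. If $A_p(X)=-\infty$, neither problem has a solution and there is nothing more to prove. The case $n=1$ is immediate from \eqref{eq:scale}. So let $n\ge2$, let $A_p(X)$ be finite, and let $F=F_X$ be given by \eqref{eq:F} with $\theta=p$. By \eqref{eq:scale}, saturation means that $\tilde F$ is constant. Also, $\Sigma$ attains the infimum in \eqref{eq:F} if and only if a positive multiple of $\Sigma$ minimizes $L(\cdot\,;XWX^{\tran}/n)$.

\emph{Smoothness of $F$.} As an infimum of concave functions, $F$ is concave. Let $Y$ be symmetric, and suppose that $W^{-1/2}YW^{-1/2}$ has operator norm $a<1$. The geodesic midpoint of $W+Y$ and $W-Y$ is at least $(1-a^2)^{1/2}W$. Hence
\[
\log(1-a^2)\le F(W+Y)+F(W-Y)-2F(W)\le0 .
\]
So $F$ is locally both semiconvex and semiconcave with linear modulus. Such a function has a locally Lipschitz gradient (Cannarsa and Sinestrari, 2004, Corollary 3.3.8). If $\Sigma$ attains the infimum at $W$, then the expression in braces in \eqref{eq:F} touches $F$ from above at $W$, and so
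\begin{equation}\label{eq:grad}
\nabla F(W)=X^{\tran}\Sigma^{-1}X\big/\tr(\Sigma^{-1}XWX^{\tran}).
\end{equation}

\emph{Passing to almost every sample.} We have $F_{XB}(W)=F_X(BWB^{\tran})$, and $X\mapsto XB$ preserves null sets. By Fubini's theorem, for almost every $X$ with $A_p(X)$ finite, the conclusions of Lemma \ref{Lem:generic} hold with $B=I$, that is, for $\phi(t)=F(e^{D(t)})$. The sets involved are measurable, since each conclusion is a Borel condition on $(X,t^*)$ preceded by at most one quantifier over $t^*$. Fix such an $X$ with non-zero columns, and define
\[
\mL(\Sigma,t)=\log\ave(e^{t_i}s_i)+f(\Sigma)/p,\qquad t\in\R^n_0 .
\]
Then
\begin{equation}\label{eq:two}
\inf_\Sigma\mL(\Sigma,t)=\phi(t)
\qquad\text{and}\qquad
\min_t\mL(\Sigma,t)=L_T(\Sigma)/p .
\end{equation}
When $f(\Sigma)$ is finite, the second minimum is attained only at the point $t(\Sigma)$ with coordinates $n^{-1}\sum_j\log s_j-\log s_i$. So $\Sigma$ minimizes $L_T$ if and only if it attains $\phi(t^*)$ for some minimizer $t^*$ of $\phi$, and in that case $t^*=t(\Sigma)$. The second assertion of (a) now follows from Lemma \ref{Lem:generic}(a) and Lemma \ref{Lem:basic}(b). Part (c) follows from Lemma \ref{Lem:generic}(c) and \eqref{eq:grad}.

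\emph{Part (b).} Suppose that the normal problem is well-posed and that $\tilde F$ is not constant. Since $\phi(t(\Sigma))\le L_T(\Sigma)/p$, Lemma \ref{Lem:generic}(b) shows that $t(\Sigma)$ is bounded on any sublevel set of $L_T$. Then $p\log\bar s+f$ is bounded above on this set. By \eqref{eq:scale}, the matrices $(\bar s/p)\Sigma$ lie in one compact sublevel set of $L(\cdot\,;S_n)$. Their normalizations to determinant one lie in a compact set, so Tyler's problem is well-posed.

Conversely, suppose that Tyler's problem is well-posed. By \eqref{eq:scale}, $L(\cdot\,;S_n)\ge L_T+p-p\log p$. So if $\Sigma=a\Gamma$, with $\det\Gamma=1$, lies in a sublevel set of $L(\cdot\,;S_n)$, then $\Gamma$ lies in a compact set. The identity
\[
L(a\Gamma;S_n)=\bar s(\Gamma)/a+p\log a+\Pi(\Gamma)
\]
then bounds $|\log a|$, and the normal problem is well-posed. If $\tilde F$ were constant, every $t\in\R^n_0$ would minimize $\phi$, and so would equal $t(\Sigma)$ for some minimizer $\Sigma$ of $L_T$. This contradicts compactness. \quad$\square$

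\subsection*{\small\emph{Proof of Theorem \ref{Thm:alg}}}

We keep the notation of the previous proof; \eqref{eq:grad} and \eqref{eq:two} hold for every sample with non-zero columns and finite $A_p$. All steps of \eqref{eq:alg} are defined, by Lemma \ref{Lem:basic}(b). Let $t^k\in\R^n_0$ be the centered vector of the $\log w_i^{(k)}$. Then $\mL(\Sigma_k,t^k)=\phi(t^k)$ and $t^{k+1}=t(\Sigma_k)$. Put
\[
g_i=\frac{w_i^{(k)}s_i(\Sigma_k)}{np}=\frac{w_i^{(k)}}{n\,w_i^{(k+1)}} .
\]
By \eqref{eq:scale} we have $\sum_ig_i=1$. By \eqref{eq:grad}, $\nabla\phi(t^k)$ has coordinates $g_i-1/n$, and so its $\ell_1$ norm is $\delta_k$. From \eqref{eq:two} and Pinsker's inequality,
\begin{equation}\label{eq:descent}
\phi(t^{k+1})\le L_T(\Sigma_k)/p=\phi(t^k)+\ave\log(ng_i)\le\phi(t^k)-\delta_k^2/2 .
\end{equation}

For (a), summation gives $\sum_k\delta_k^2\le2\{\phi(0)-\inf\phi\}$. Under \eqref{eq:ell},
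\[
\phi(0)\le A_p(Z)/p+\max_i\log r_i^2
\qquad\text{and}\qquad
\inf\phi=G_p(Z)/p+\ave\log r_i^2 ,
\]
and the stated bound follows.

For (b), $\phi$ has a unique minimizer $t^*$ and satisfies \eqref{eq:EB}. Its sublevel sets are therefore compact. By \eqref{eq:descent} we have $\nabla\phi(t^k)\to0$, and so $t^k\to t^*$. Put $d_k=\phi(t^k)-\phi(t^*)$. For large $k$, convexity, \eqref{eq:EB} and \eqref{eq:descent} give
\[
d_k\le\|\nabla\phi(t^k)\|\,\|t^k-t^*\|\le\delta_k^2/\gamma\le(2/\gamma)(d_k-d_{k+1}).
\]
Thus $d_k\to0$ geometrically. The conclusions follow from $L_T(\Sigma_k)-\min L_T\le p\,d_k$ and $\|t^k-t^*\|\le\delta_k/\gamma\le(2d_k)^{1/2}/\gamma$. \quad$\square$

\subsection*{\small\emph{Proof of Corollary \ref{Cor:thr}}}

The first statement is Theorem \ref{Thm:well}(b). In the proof of Theorem \ref{Thm:Tyler}(b), the argument that Tyler's problem can be well-posed only if the normal problem is does not use $n\ge3$. So Tyler's threshold is at least $n_0$.

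Let $n=n_0+1$. For almost every $X$, each subsample of size $n_0$ has a well-posed normal problem and satisfies \eqref{eq:good}. Hence, for each $i$, the function
\[
L_T(\Sigma)+\frac{p}{n-1}\,t_i(\Sigma)=\frac{p}{n-1}\sum_{j\ne i}\log s_j+f(\Sigma)
\]
is bounded below. On a sublevel set of $L_T$, the coordinates of $t(\Sigma)$ are therefore bounded below. As they sum to zero, they are bounded. The normal problem for $X$ is well-posed by Lemma \ref{Lem:basic}(b), and we conclude as in the proof of Theorem \ref{Thm:Tyler}(b). \quad$\square$

\section*{References}
\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Am\'endola, C., Kohn, K., Reichenbach, P. and Seigal, A. (2021). Invariant theory and scaling algorithms for maximum likelihood estimation. \emph{SIAM J. Appl. Algebra Geom.} 5, 304--337.
\item Auderset, C., Mazza, C. and Ruh, E. A. (2005). Angular Gaussian and Cauchy estimation. \emph{J. Multivariate Anal.} 93, 180--197.
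\item Bridson, M. R. and Haefliger, A. (1999). \emph{Metric Spaces of Non-Positive Curvature}. Springer.
\item B\"urgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M. and Wigderson, A. (2018). Efficient algorithms for tensor scaling, quantum marginals, and moment polytopes. arXiv:1804.04739.
\item Cannarsa, P. and Sinestrari, C. (2004). \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser.
\item Chikuse, Y. (1990). The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.} 33, 265--274.
\item Derksen, H., Makam, V. and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math. Sigma} 10, e50. arXiv:2011.03849.
\item Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49, 2721--2754.
\item D\"umbgen, L. and Tyler, D. E. (2016). Geodesic convexity and regularized scatter estimators. arXiv:1607.05455.
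\item Evans, L. C. and Gariepy, R. F. (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\item Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. arXiv:2404.09746.
\item Kapovich, M., Leeb, B. and Millson, J. (2009). Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. \emph{J. Differential Geom.} 81, 297--354.
\item Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.} 19, 2102--2119.
\item Kleiner, B. and Leeb, B. (2006). Rigidity of invariant convex sets in symmetric spaces. \emph{Invent. Math.} 163, 657--676.
\item Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4, 51--67.
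\item Michels, B. (2022). The geometry of maximal flat submanifolds of symmetric spaces. arXiv:2206.07408.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Ollila, E. and Tyler, D. E. (2014). Regularized M-estimators of scatter matrix. \emph{IEEE Trans. Signal Process.} 62, 6059--6070.
\item Soloveychik, I. and Trushin, D. (2016). Gaussian and robust Kronecker product covariance estimation: existence and uniqueness. \emph{J. Multivariate Anal.} 149, 92--113.
\item Soloveychik, I., Trushin, D. and Wiesel, A. (2016). Group symmetric robust covariance estimation. \emph{IEEE Trans. Signal Process.} 64, 244--257.
\item Sun, Y., Babu, P. and Palomar, D. P. (2014). Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. \emph{IEEE Trans. Signal Process.} 62, 5143--5156.
\item Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 234--251.
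\item Wiesel, A. (2012). Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.} 60, 6182--6189.
\item Yi, M. and Tyler, D. E. (2026). Robust regularized covariance matrix estimation: well-posedness and convergent algorithm. arXiv:2603.27487.
\end{list}

\end{document}
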